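# Detecting non-sinusoidal periodicities in evenly sampled data: optimal false alarm probability over all stationary Gaussian noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false alarm probability (FAP) of a periodogram peak is normally computed from a model of the noise spectrum. We ask what can be detected when the FAP must be valid for *every* centred stationary Gaussian noise. We consider evenly sampled data and a signal of known shape, unknown phase and unknown frequency, observed over many cycles. Our FAP bounds hold at finite sample size and assume nothing about the spectrum. Our statements about sensitivity are asymptotic, and assume that the noise actually present has a regular spectrum.

At a fixed FAP, in a wide search over long periods, every fixed non-sinusoidal shape of bounded variation can be detected with exactly the limiting minimax power available when the noise model is trusted. For a sinusoid of unknown amplitude, no test does better than guessing.

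For well-resolved signals with sufficiently many significant harmonics, the smallest attainable FAP is, to first order in both exponents, $W\exp(-\sum_k\rho_k)+\prod_k(1+\rho_k)^{-1}$. Here $W$ is the number of independent frequencies scanned, and $\rho_k$ is the signal-to-noise power ratio of the $k$th harmonic. The second term is the whole cost of distrusting the spectrum, and it contains no factor $W$. We evaluate it for several shapes, including transits and the von Mises function.

## 1 Introduction

The periodogram of Lomb (1976) and Scargle (1982) measures how much a fitted sinusoid reduces the $\chi^2$ of a time series. A peak is useful only together with its false alarm probability (FAP). Baluev (2008) estimated this probability by the Rice method, and Baluev (2013) extended the estimate to non-sinusoidal models, including the von Mises function. For a fixed shape, his leading term is

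$$\mathrm{FAP}\lesssim qWe^{-z}\sqrt z, \tag{1}$$

where $z$ is the height of the peak, $W$ is the number of independent frequencies, and $q$ depends on the shape. The noise in that work is white, although its level may be unknown.

Real noise is correlated, and this is a principal source of spurious periodicities (Pont, Zucker & Queloz 2006; Vaughan et al. 2016; Akbar, Shah & Malik 2026). The usual remedies need information about the noise: a known covariance (Delisle, Hara & Ségransan 2020), a parametric spectrum (Vaughan 2005), a locally smooth spectrum (Thomson 1982), or training data (Sulis, Mary & Bigot 2017). Robnik et al. (2024) avoid a noise model by using deliberately aperiodic templates, and validate this calibration by simulation.

For a sinusoid, some information about the noise is indispensable, because a sinusoid with uniform phase and Rayleigh amplitude is itself a stationary Gaussian process. A non-sinusoidal signal is different. Gaussian noise can imitate the power in each of its harmonics, but can reproduce their relative phases only by chance.

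This observation is old. It underlies bispectral tests (Hinich 1982), phase-randomized surrogates (Theiler et al. 1992), and a recent statistic for pulsar timing arrays (arXiv:2612.20464). To our knowledge, it has not led to a period search that is provably valid for all spectra, and the best possible sensitivity of such a search has not been determined. This paper treats both questions for evenly sampled data.

Section 2 states the results, and Section 3 deals with spectral leakage. Section 4 constructs a test for a fixed FAP, and Section 5 a test for very small FAP. Section 6 shows that neither can be improved at the stated accuracy. Section 7 gives examples.

## 2 Definition of the problem and main results

The data are $x_1,\dots,x_N$. Let $\mathcal N$ be the set of their distributions under all centred stationary Gaussian sequences. The spectral measure is arbitrary: it may have any total power and may contain lines. For a test, possibly randomized, we define

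$$\mathrm{FAP}=\sup_{\mathcal N}\Pr\{\text{alarm}\}.$$

The power of a test is evaluated on the data

$$x_t=h_t+e_t,\qquad h_t=Kg(2\pi ft+\lambda).$$

The shape $g$ is real and $2\pi$-periodic, with zero mean and Fourier coefficients $g_k$. The phase $\lambda$ and the frequency $f\in[f_{\min},f_{\max}]$ are unknown. We put

$$W=N(f_{\max}-f_{\min})\ge1,\qquad L=Nf_{\min}.$$

The actual noise $e_t$ is centred, stationary and Gaussian. Its spectral density $s$ has period 1, may depend on $N$, and satisfies

$$B^{-1}\le s(\omega)\le B,\qquad |s'(\omega)|\le \frac{B}{f_{\max}+|\omega|}\qquad(|\omega|\le\tfrac12) \tag{2}$$

for a fixed constant $B$. Unit white noise has $s\equiv1$. Condition (2) concerns only the power. It plays no part in the definition of the FAP.

Define

$$\rho_k(f)=\frac{NK^2|g_k|^2}{s(kf)},\qquad z(f)=\sum_{k\ge1}\rho_k(f),\qquad C(f)=\sum_{k\ge1}\ln\bigl(1+\rho_k(f)\bigr).$$

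Let $z$ and $C$ be the minima of $z(f)$ and $C(f)$ over the frequency range, so that $C\le z$. In white noise, $z$ is essentially the height of the signal's peak in (1).

We write $h^{(n)}$ for the signal truncated to $n$ harmonics, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Limits are taken as $N\to\infty$.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\delta>0$, $u\in\mathbb R$ and a shape $g$ of bounded variation. Assume (2), and let $W\ge N^\delta$, $L\ge N^\delta$ and $f_{\max}\le N^{-\delta}$. Let the power of a test be its smallest detection probability over all $f$, all $\lambda$, and all $K>0$ for which*

$$\ln W+u\sqrt{2\ln W}\le z\le N .$$

*(a) Suppose that $g_k\ne0$ for at least two values $k\ge1$. Then there is a test, depending on $s$ but not on $u$, with $\mathrm{FAP}\le\alpha$ and power at least $\alpha+(1-\alpha)\Phi(u)-o(1)$.*

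*(b) Every test whose false alarm probability is at most $\alpha$ for the single spectrum $s$ has power at most $\alpha+(1-\alpha)\Phi(u)+o(1)$.*

*(c) If $g$ is a sinusoid, every test with $\mathrm{FAP}\le\alpha$ has power at most $\alpha+o(1)$.*

Thus, at a fixed level, protection against all spectra is asymptotically free for every non-sinusoidal shape. A cost appears when we ask how small the FAP can be made.

Fix $p\in(0,1)$. For given $g$, $K$ and $s$, let $\mathrm{FAP}_{\rm opt}$ be the infimum of the FAP over all tests that detect the signal with probability at least $p$ for every $f$ and $\lambda$. The shape may now depend on $N$.

**Theorem 2.** *Assume (2). Suppose that $C\to\infty$, and that for some integer $n\le1/(4f_{\max})$*

$$NK^2\sum_{k>n}|g_k|^2\le1,\qquad \sup_{f,\lambda}\|h-h^{(n)}\|\le1, \tag{3}$$

$$\ln n+\ln z+\ln\ln N=o(C),\qquad C+\ln N=o(L). \tag{4}$$

*Then there is $\gamma=\gamma(p,B)>0$ such that, for every $\varepsilon\in(0,1)$ and all large $N$,*

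$$\gamma\min\bigl\{1,\;We^{-(1+\varepsilon)z}+e^{-(1+\varepsilon)C}\bigr\}\;\le\;\mathrm{FAP}_{\rm opt}\;\le\; We^{-(1-\varepsilon)z}+e^{-(1-\varepsilon)C}. \tag{5}$$

*The upper bound is attained by thresholding a statistic that depends on $s$ only through $B$.*

Condition (3) says that the sampling resolves the signal. Condition (4) asks for many significant harmonics and many observed cycles.

For the frequency range of Theorem 1 and a shape of total variation $V_g$, we have

$$\|h-h^{(n)}\|^2=O\bigl(NK^2V_g^2\,(n^{-1}+n^2N^{-\delta})\bigr). \tag{6}$$

Indeed, $|g_k|=O(V_g/k)$. Hence the squared remainder of the Fourier series has mean $O(V_g^2/n)$ and variation $O(n^2V_g^2)$. Its average over the observations differs from its mean by $O(f+1/(Nf))$ times that variation.

In this frequency range, Theorem 2 therefore covers every fixed shape of bounded variation with infinitely many harmonics, whenever $\ln W\le z\le N^{o(1)}$. One takes $n=\lceil z^2\rceil$ and notes that $C/\ln z\to\infty$.

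## 3 Suppressing the spectral leakage

An arbitrarily strong spectral line contaminates every Fourier coefficient of a finite record. We control this with a taper and a weak restriction on the observed variance.

Choose $G\ge\max(10,N)$, put $r=\lceil10\ln G\rceil$, and choose $\Delta$ with $4r/N\le\Delta\le1/8$. Write $\hat w(\omega)=\sum_t w_te^{-2\pi i\omega t}$.

**Lemma 1.** *There are $w_1,\dots,w_N\ge0$ with $\sum w_t^2=1$ such that*

$$\hat w(0)^2\ge N-2r/\Delta,\qquad |\hat w(\omega)|\le G^{-9}\quad(\Delta\le|\omega|\le\tfrac12).$$

*If $2\Delta\le f\le1/(4n)$, then every vector $y$ satisfies*

$$\sum_{k=1}^n\Bigl|\sum_t w_ty_te^{-2\pi ikft}\Bigr|^2\le2\|y\|^2. \tag{7}$$

*Proof.* Let $m=\lceil e/(2\Delta)\rceil$ and $N_1=N-r(m-1)\ge N-2r/\Delta$. Convolve the indicator of $\{1,\dots,N_1\}$ with the uniform distribution on $\{0,\dots,m-1\}$, $r$ times.

The result takes values in $[0,1]$ and has sum $N_1$, so its squared norm lies between $N_1^2/N$ and $N_1$. For $\Delta\le|\omega|\le1/2$, its transform is at most $N_1(2m|\omega|)^{-r}\le N_1e^{-r}$ in modulus. Normalizing gives $w$.

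For (7), consider the Gram matrix of the vectors $(w_te^{2\pi ikft})_t$. Its off-diagonal entries are bounded by

$$\int_0^1|\hat w(kf-\omega)\hat w(k'f-\omega)|\,d\omega\le2G^{-9},$$

because one factor is always at most $G^{-9}$ and $\int|\hat w|\le1$. Since $n\le G$, the matrix has norm at most 2. ∎

A *bank* is a set $\Theta$ of at most $G$ templates $\theta$, each with a frequency $f_\theta\in[2\Delta,1/(4n)]$. Choose any *working spectrum* $\tilde s$ with values in $[1/G,G]$, and put

$$Y_{\theta k}=\tilde s(kf_\theta)^{-1/2}\sum_tw_tx_te^{-2\pi ikf_\theta t},\qquad 1\le k\le n.$$

Call the data *admissible* if $N^{-1}\sum x_t^2\le G$. Our tests raise an alarm only on admissible data.

A noise from $\mathcal N$ has a spectral representation $x_t=\int e^{2\pi i\omega t}dX(\omega)$, so

$$Y_{\theta k}=\tilde s(kf_\theta)^{-1/2}\int\hat w(kf_\theta-\omega)\,dX(\omega).$$

Let $Y^\circ_{\theta k}$ be the same integral restricted to the *band* $|\omega-kf_\theta|<\Delta$. All bands lie in $(0,1/2)$, and the bands of one template are disjoint. A superscript $\circ$ on a statistic means that it is computed from $Y^\circ$. When a signal is present, $Y^\circ$ refers to the noise alone.

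We use two standard properties of integrals against $dX$ over subsets of $(0,1/2)$. They are jointly Gaussian and *circular*, meaning that multiplication by a common factor $e^{i\vartheta}$ preserves their joint law. Integrals over disjoint sets are independent.

**Lemma 2.** *Consider a noise from $\mathcal N$ with variance $V$. If $V>eG^3$, the data are admissible with probability less than $1/G$. If $V\le eG^3$, then with probability at least $1-eG^{-4}$*

$$|Y_{\theta k}-Y^\circ_{\theta k}|\le G^{-4}\quad\text{for all }\theta,k. \tag{8}$$

*Proof.* The mean square $S$ of the data is a non-negative Gaussian quadratic form with mean $V$. Therefore

$$\Pr\{S\le G\}\le e^{1/2}\,\mathbb Ee^{-S/(2G)}\le e^{1/2}(1+V/G)^{-1/2},$$

which gives the first claim. For the second, note that $\mathbb E|Y_{\theta k}-Y^\circ_{\theta k}|^2\le G^{-17}V$. Apply Chebyshev's inequality to each of the at most $G^2$ pairs $(\theta,k)$. ∎

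To prove that $\mathrm{FAP}\le\alpha$ for some $\alpha\ge1/G$, we may therefore assume $V\le eG^3$.

## 4 The phase of the highest peak

### 4.1 The test and its false alarm probability

Let $g_{k_1}g_{k_2}\ne0$, where $1\le k_1<k_2\le n$. Let $v(f,\lambda)\in\mathbb C^n$ be the unit vector obtained by normalizing $\bigl(g_ke^{ik\lambda}/\sqrt{\tilde s(kf)}\bigr)_{k\le n}$. For a template $\theta=(f_\theta,\lambda_\theta)$, put

$$\Lambda_\theta=\sum_{k\le n}\overline{v_k(f_\theta,\lambda_\theta)}\,Y_{\theta k}.$$

The real part of $\Lambda_\theta$ is essentially the matched filter of Baluev (2013). The imaginary part supplies the calibration.

To break near-ties, add to each $\Lambda_\theta$ an independent circular normal variable of variance $G^{-2}$. Let $\Lambda_*$ be the resulting value of largest modulus, and call its template the *winner*. Raise an alarm if the data are admissible and

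$$\bigl|\arg\bigl(\Lambda_*^{\,k_2-k_1}\bigr)\bigr|\le\pi(\alpha-1/G). \tag{9}$$

The height of the peak is never compared with a threshold.

**Proposition 1.** *For every bank, every working spectrum and every $\alpha\in[1/G,1]$, this test has $\mathrm{FAP}\le\alpha$.*

*Proof.* With $Y^\circ$ in place of $Y$, the perturbed vector is circular. A common rotation does not change the winner. Hence $\arg\Lambda_*$ is uniform, and (9) has probability $\alpha-1/G$.

Under (8), $\|\Lambda-\Lambda^\circ\|\le G^{-3}$. Conditionally on the noise, the two perturbed vectors are then within $G^{-2}$ in total variation. The alarm probability is thus at most $\alpha-G^{-1}+G^{-2}+eG^{-4}\le\alpha$. ∎

### 4.2 Proof of Theorem 1(a)

Take

$$G=N^2,\qquad \Delta=N^{-1}\ln^3N,\qquad n=\lceil\ln^3N\rceil,\qquad \tilde s=s.$$

Let $\Theta$ be a grid with step $n^{-2}/N$ in frequency and $n^{-2}$ in phase, so that $|\Theta|=O(Wn^4)$. It suffices to consider an arbitrary sequence of the permitted signals. The data are admissible with probability tending to one.

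Let $H_\theta$ be the value of $\Lambda_\theta$ on the noiseless data $h^{(n)}$. Say that $k$ is *matched* to $j$ if $|kf_\theta-jf|<\Delta$, where $1\le j,k\le n$. Both frequencies are at least $2\Delta$, so this defines a strictly increasing partial map $k\mapsto j(k)$. By Lemma 1 and (2), uniformly in $\theta$,

$$\frac{H_\theta}{\sqrt{z(f)}}=\sum_{k\ \rm matched}\overline{v_k(f_\theta,\lambda_\theta)}\,v_{j(k)}(f,\lambda)\,\frac{\hat w(kf_\theta-j(k)f)}{\sqrt N}+o(1). \tag{10}$$

At the grid point $\theta_0$ nearest to $(f,\lambda)$, the relative errors are $O(1/n)$ from the grid and the truncation, and $O(\ln^{-2}N)$ from the taper. Hence

$$H_{\theta_0}=\sqrt{z(f)}\,\bigl(1+O(\ln^{-2}N)\bigr). \tag{11}$$

The next lemma is where the second harmonic is needed.

**Lemma 3.** *If a sequence of templates satisfies $|H_\theta|\ge(1-o(1))\sqrt{z(f)}$, then $\arg(H_\theta^{\,k_2-k_1})\to0$.*

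*Proof.* We may pass to subsequences. The entries of the vectors $v$ lie in modulus between two positive constant multiples of $|g_k|$. We may therefore assume that $v(f,\lambda)\to v$ and $v(f_\theta,\lambda_\theta)\to v'$ in $\ell^2$. Both limits are unit vectors with support $I=\{k\ge1:g_k\ne0\}$.

We may also assume that each $j(k)$ is eventually constant, is eventually undefined, or tends to infinity. In the first case, assume that the last factor in (10) converges to some $b_k$, where $|b_k|\le1$, and put $y_k=b_kv_{j(k)}$. In the other cases put $y_k=0$.

The sum in (10) tends to $\sum\overline{v'_k}\,y_k$, and $\|y\|\le1$. By hypothesis this limit has modulus one, so it equals $e^{i\vartheta}$ for some $\vartheta$. Equality in the Cauchy–Schwarz inequality gives $y=e^{i\vartheta}v'$. It follows that $j$ is an increasing bijection of $I$ onto itself, hence the identity, and that $|b_k|=1$ on $I$.

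Since $\sum_t(w_t-N^{-1/2})^2=2-2\hat w(0)/\sqrt N\to0$, we have

$$\frac{\hat w(\omega)}{\sqrt N}=\int_0^1e^{-2\pi iN\omega x}dx+o(1)\qquad(|\omega|\le\Delta).$$

Thus $|b_k|=1$ forces $N(f_\theta-f)\to0$, and so $b_k=1$. Comparing phases gives $e^{ik(\lambda-\lambda_\theta)}\to e^{i\vartheta}$ for all $k\in I$. Raise this relation for $k_1$ to the power $k_2$, and the relation for $k_2$ to the power $k_1$. The left-hand sides agree, so $e^{i(k_2-k_1)\vartheta}=1$. ∎

Let $\xi_\theta$ be $\Lambda^\circ_\theta$ plus the added perturbation. It is circular normal with variance $1+O(N^{-\delta/2})$. A union bound gives, with probability tending to one,

$$\max_\theta|\xi_\theta|\le\sqrt{\ln W}+o(1). \tag{12}$$

*Strong signals.* Suppose that $z>\ln^2N$. By (6), (7), (8) and (12), the noise and the truncation change every $\Lambda_\theta$ by $o(\sqrt z)$. By (11), the winner satisfies the hypothesis of Lemma 3. The alarm probability therefore tends to one.

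*Weak signals.* Suppose that $z\le\ln^2N$. By (6), replacing $h$ with $h^{(n)}$ changes the law of the data by $o(1)$ in total variation.

Call $\theta$ *near* if $|kf_\theta-jf|<3\Delta$ for some $j,k\le n$, and *far* otherwise. On far templates, $H_\theta=O(G^{-7})$. As in Proposition 1, at a further cost $o(1)$ in total variation, we may take the perturbed values to be $H_\theta+\xi_\theta$ on near templates and $\xi_\theta$ on far ones.

There are only $(\ln N)^{O(1)}$ near templates, so on them $\max|\xi_\theta|=o(\sqrt z)$ in probability. By (11) and Lemma 3, a near winner raises an alarm, outside an event of vanishing probability.

Fix $\varepsilon>0$ and consider two events:

- $E_1$: $\ \sqrt z+\operatorname{Re}\xi_{\theta_0}>\sqrt{\ln W}+\varepsilon$;
- $E_2$: the far value of largest modulus satisfies (9).

On $E_1$ the winner is near, by (11) and (12). On $E_2$ there is an alarm whether the winner is near or far. Both statements hold outside an event of vanishing probability.

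The two events are independent, because the bands of far templates do not meet those of $\theta_0$. By circularity, $\Pr E_2=\alpha-1/G$. Since $\sqrt z\ge\sqrt{\ln W}+u/\sqrt2-o(1)$, we also have $\Pr E_1\ge\Phi(u-\sqrt2\varepsilon)-o(1)$. The power is therefore at least

$$\alpha+(1-\alpha)\Phi(u-\sqrt2\varepsilon)-o(1).$$

As $\varepsilon$ is arbitrary, this proves Theorem 1(a). ∎

## 5 Small false alarm probabilities: the ranked periodogram

### 5.1 Definition

The test (9) uses a single phase relation. To reach the bound (5) we must use all of them.

Let each template now carry a vector $\mu\in\mathbb C^n$ of predicted values of $Y_{\theta k}$. Omitting the index $\theta$ where possible, put $\rho_k=|\mu_k|^2$ and $\beta_k=\rho_k/(1+\rho_k)$, and assume $\rho_k\le G$. Define

$$z_\theta=\sum\rho_k,\qquad C_\theta=\sum\ln(1+\rho_k),\qquad Q_\theta=\sum\beta_k|Y_k|^2,$$

$$\zeta_\theta=\sum\bigl(|Y_k|^2-|Y_k-\mu_k|^2\bigr),\qquad a_\theta=Q_\theta-C_\theta,\qquad c_\theta=\zeta_\theta-a_\theta .$$

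Here $\zeta_\theta$ is the usual least-squares statistic. Its part $a_\theta$ is the evidence for Gaussian spectral lines at the harmonics. The remainder $c_\theta$ is the evidence for the template against such lines.

Writing $Y=\mu+d$, direct expansion gives

$$\zeta_\theta=z_\theta+2\operatorname{Re}\sum\bar\mu_kd_k,\qquad c_\theta=C_\theta+\sum\Bigl[\beta_k(1-|d_k|^2)+\frac{2\operatorname{Re}(\bar\mu_kd_k)}{1+\rho_k}\Bigr]. \tag{13}$$

Let $\kappa$ be the largest number of templates whose bands contain a common frequency, and put $m_0=24\kappa\ln G$. Define

$$R_\theta=\#\{\theta':a_{\theta'}\ge a_\theta-2\},\qquad \mathcal P=200\,(\ln G)^2\,\min_\theta\,(R_\theta+m_0)\,e^{-c_\theta}.$$

The observed rank $R_\theta$ takes the place of the number of trials.

**Theorem 3.** *For every bank, every working spectrum and every $\alpha\in[1/G,1]$, the test that raises an alarm when the data are admissible and $\mathcal P\le\alpha$ has $\mathrm{FAP}\le\alpha$.*

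### 5.2 Proof of Theorem 3

The first inequality below is the complex form of the Gaussian scale example of Grünwald et al. (2024). The second shows that it nearly survives selection by power.

**Lemma 4.** *Let the $Y_k$ be independent circular normal variables with arbitrary variances. Then $\mathbb Ee^{c_\theta}\le1$. Moreover, for all $t$ and all $b\in(0,1)$,*

$$\mathbb E\bigl[e^{c_\theta}\mathbf 1\{a_\theta\ge t\}\bigr]\le\frac{\Pr\{a_\theta\ge t\}^b}{1-b}.$$

*Proof.* Suppose that $Y_k$ has variance $\sigma_k^2$. A Gaussian integral shows that the $k$th factor of $\mathbb Ee^{c_\theta}$ is

$$\frac{1+\rho_k}{1+\beta_k\sigma_k^2}\exp\Bigl(\frac{\rho_k\sigma_k^2}{1+\beta_k\sigma_k^2}-\rho_k\Bigr)=ye^{1-y}\le1,\qquad y=\frac{1+\rho_k}{1+\beta_k\sigma_k^2}.$$

Weighting the law by $e^{\tau Q_\theta}$ only changes the variances. Consequently

$$\mathbb Ee^{c_\theta+\tau Q_\theta}\le\mathbb Ee^{\tau Q_\theta} \tag{14}$$

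whenever the right-hand side is finite.

Put $x_0=t+C_\theta$ and $P=\Pr\{Q_\theta\ge x_0\}$. The cases $P=0$ and $P=1$ are now clear, so let $0<P<1$.

The variable $Q_\theta$ is a sum of independent exponential variables. Its density, and hence its survival function, is log-concave (Prékopa 1973). A supporting line at $x_0$ gives a number $\eta>0$ with

$$\Pr\{Q_\theta\ge x\}\le\min\{1,Pe^{-\eta(x-x_0)}\}\quad\text{for all }x.$$

Thus $\eta(Q_\theta-x_0)$ is stochastically smaller than $\ln P$ plus a standard exponential variable. It follows that $\mathbb Ee^{b\eta(Q_\theta-x_0)}\le P^b/(1-b)$. Bound the indicator by $e^{b\eta(Q_\theta-x_0)}$ and apply (14). ∎

Let $U(t)=\#\{\theta:a^\circ_\theta\ge t\}$ and $m(t)=\mathbb EU(t)$. Take $b=1-1/\ln G$, for which $P^b\le e\max(P,1/G)$. Summing Lemma 4 over the bank gives

$$\sum_\theta\mathbb E\bigl[e^{c^\circ_\theta}\mathbf 1\{a^\circ_\theta\ge t\}\bigr]\le e\,(m(t)+1)\ln G. \tag{15}$$

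The function $m$ depends on the unknown spectrum. We next show that the observed count is unlikely to be much smaller than it.

We use the following inequality of Finner (1992). Let the non-negative functions $F_\theta$ depend on finitely many independent random elements, each element entering at most $\kappa$ of the functions. Then $\mathbb E\prod F_\theta\le\prod(\mathbb EF_\theta^\kappa)^{1/\kappa}$.

As independent elements, take the restrictions of $dX$ to the atoms of the finite algebra generated by the bands. With $F_\theta=\exp(-\mathbf 1\{a_\theta^\circ\ge t\}/\kappa)$, we obtain $\mathbb Ee^{-U(t)/\kappa}\le\exp(-(1-e^{-1})m(t)/\kappa)$. Hence

$$\Pr\{U(t)\le m(t)/2\}\le e^{-m(t)/(8\kappa)}. \tag{16}$$

For $0\le j\le J=\lceil\log_2G\rceil$, let $t_j$ be the least integer with $m(t_j)\le2^jm_0$. Put $t_j=-\infty$ if every integer qualifies. Then $t_J=-\infty$, and $J+1\le2.32\ln G$. By (16), outside an event of probability at most $(J+1)G^{-3}\le\alpha/4$,

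$$U(t_j-1)\ge2^{j-1}m_0\quad\text{whenever }t_j\text{ is finite}. \tag{17}$$

Outside a further event of probability at most $eG^{-4}\le\alpha/4$, the bound (8) holds. On admissible data $|Y_k|\le G^{3/2}$. Therefore both $|a_\theta-a_\theta^\circ|$ and $|c_\theta-c^\circ_\theta|$ are at most

$$nG^{-4}(2G^{3/2}+1+2G^{1/2})<\tfrac12 .$$

Suppose that (8) and (17) hold and that a template $\theta$ causes an alarm. Let $j$ be the least index with $a^\circ_\theta\ge t_j$. If $j\ge1$, then $a_\theta^\circ<t_{j-1}$, so every template counted by $U(t_{j-1}-1)$ is also counted by $R_\theta$. In all cases, then, $R_\theta+m_0\ge2^{j-2}m_0$. The alarm condition implies

$$e^{c^\circ_\theta}\mathbf 1\{a^\circ_\theta\ge t_j\}\ge200\,e^{-1/2}\,2^{j-2}m_0\,(\ln G)^2/\alpha .$$

By (15) and Markov's inequality, the probability that this happens for some $\theta$ and $j$ is at most

$$(J+1)\,\frac{8e^{3/2}\alpha}{200\ln G}<\frac\alpha2 .$$

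Adding the three probabilities proves Theorem 3. ∎

### 5.3 The upper bound in Theorem 2

Fix a small $\varepsilon>0$. Implied constants may depend on $B$ and $\varepsilon$. The notation $O_P$ means boundedness in probability, uniformly in $f$ and $\lambda$.

*Parameters.* Let $z_0$ and $C_0$ be the values of $z$ and $C$ for $s\equiv1$. They are within a factor $B$ of every $z(f)$ and $C(f)$, respectively. Take

$$G=N^2e^{2BC_0},\qquad N\Delta=\min(r^2,\sqrt{rL}).$$

By (4), we have $r=o(N\Delta)$, $\Delta=o(f_{\min})$ and $N\Delta=e^{o(C)}$.

Use a grid with steps $\tau/N$ in frequency and $\tau$ in phase, where $\tau^{-1}=16n^{3/2}\sqrt{z_0}$. The derivative of the truncated function $Kg$ is at most $2n^{3/2}\sqrt{z_0/N}$ in modulus. By (3), every signal is therefore within distance 2 of the truncated signal of some template. Moreover,

$$|\Theta|=O(W/\tau^2)=We^{o(C)},\qquad \kappa=O(nN\Delta/\tau^2)=e^{o(C)}.$$

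*Working spectra.* By (2), $\ln s$ is bounded and $B^2$-Lipschitz as a function of $\ln(1+\omega/f_{\max})$. For $0\le\omega\le nf_{\max}$, this variable ranges over an interval of length $\ln(n+1)$.

Approximation by step functions with bounded increments gives a list of $D=(n+1)^{O(1)}$ working spectra, chosen without reference to $s$. One of them satisfies $(1+\varepsilon/2)s\le\tilde s\le(1+\varepsilon)s$ on this range.

For each spectrum in the list, put

$$\mu_k=Kg_ke^{ik\lambda_\theta}\hat w(0)\big/\sqrt{\tilde s(kf_\theta)}$$

and compute $\mathcal P$. Our statistic is $D$ times the smallest of these values. By Theorem 3, thresholding it at $\alpha\ge D/G$ on admissible data gives $\mathrm{FAP}\le\alpha$.

*Power.* The data are admissible with probability tending to one. Consider the working spectrum just singled out. For large $N$, all variables $Y^\circ$ have variance at most one, so $\mathbb Ee^{a^\circ_\theta}\le1$ for every $\theta$. Also

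$$(1-3\varepsilon)z\le z_\theta\le B^2z,\qquad(1-3\varepsilon)C\le C_\theta\le B^2C .$$

Let $\theta$ be a template within distance 2 of the signal. By Lemmas 1 and 2, $Y_\theta=\mu+d$ with $\|d-Y^\circ_\theta\|=O(1)$, with probability tending to one. Since $\rho_k/(1+\rho_k)^2\le\beta_k\le\ln(1+\rho_k)$, formula (13) and Chebyshev's inequality give

$$c_\theta\ge C_\theta-O_P(\sqrt C),\qquad\zeta_\theta\ge z_\theta-O_P(\sqrt z).$$

In addition, $a_\theta\le Q_\theta\le2z_\theta+2\sum\beta_k|d_k|^2=O_P(z)$.

At most $n\kappa$ templates have a harmonic within $\Delta$ of a harmonic of $\theta$. For all the other templates $\theta'$, Lemmas 1 and 2 give $\sqrt{Q_{\theta'}}\le\sqrt{Q_{\theta'}^\circ}+O(1)$ uniformly.

If such a template is counted in $R_\theta$, then $Q_{\theta'}$ is at least $a_\theta-2+C_{\theta'}$. This threshold is at most $O_P(z)$, uniformly in $\theta'$. Hence $a^\circ_{\theta'}\ge a_\theta-O_P(\sqrt z)$, and

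$$R_\theta\le n\kappa+e^{-a_\theta+O_P(\sqrt z)}\sum_{\theta'}e^{a^\circ_{\theta'}}\le n\kappa+|\Theta|\,e^{-a_\theta+O_P(\sqrt z)} .$$

Multiply by $e^{-c_\theta}$ and use $a_\theta+c_\theta=\zeta_\theta$. With probability tending to one,

$$D\,\mathcal P\le e^{-(1-4\varepsilon)C}+We^{-(1-4\varepsilon)z}.$$

The right-hand side exceeds $D/G$. If it is below one, take it as the threshold; otherwise the required bound is trivial. Renaming $\varepsilon$ gives the upper bound in (5). ∎

## 6 Limits for arbitrary tests

The first part of the next lemma is the classical truncated likelihood-ratio argument for detecting one of many orthogonal signals (Burnashev & Begmatov 1990; Ingster & Suslina 2003). The second part uses a noise with lines at the harmonics.

**Lemma 5.** *Assume (2), $nf_{\max}\le1/4$, $0<\varepsilon<1/2$ and $\varepsilon^2L\to\infty$. Suppose that a test detects $h^{(n)}$ with probability at least $p$ for all $f$ and $\lambda$, at a given $K$. Let $\alpha_0$ be its alarm probability in the noise $s$ alone. For large $N$, there are $\bar z=(1+O(\varepsilon))z$, $\bar C=(1+O(\varepsilon))C$ and $M\ge\varepsilon W/(2n^3)$ such that*

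$$p\le\alpha_0+(1-\alpha_0)\,\Phi\Bigl(\frac{\bar z-y}{\sqrt{2\bar z}}\Bigr)+\sqrt{\frac{\alpha_0e^y}{M}}\qquad(y\ge0), \tag{18}$$

$$\mathrm{FAP}\ge\frac p2\exp\Bigl(-\bar C-2\sqrt{\bar C/p}\Bigr). \tag{19}$$

*The implied constants depend only on $B$.*

*Proof. Reduction to independent coordinates.* By Jackson's approximation theorem, there is an even trigonometric polynomial $s_1$ with $(1-\varepsilon)s\le s_1\le s$, of degree $m=O(1/(\varepsilon f_{\max}))=o(\varepsilon N)$.

Put $N'=N+m$, and consider the stationary Gaussian noise on the cyclic group of order $N'$ with eigenvalues $s_1(j/N')$. Its first $N$ coordinates have exactly the law of a noise with spectral density $s_1$. We regard the given test as a test on cyclic data: keep the first $N$ coordinates, and add an independent noise with density $s-s_1$.

The whitened Fourier coefficients of the cyclic noise at frequencies in $(0,1/2)$ are independent standard circular normals. A signal $h^{(n)}$ with $f=j/N'$ shifts $n$ of them by amounts $\mu_k$, where $|\mu_k|^2\le(1+O(\varepsilon))\rho_k(f)$. Define $\zeta$ and $c$ from these coefficients as in Section 5.1.

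For $k\le n$, condition (2) gives

$$|\partial_f\ln s(kf)|\le B^2\min(n/f_{\max},1/f_{\min}).$$

So the $\rho_k(f)$ vary by a factor $1+O(\varepsilon)$ on any subinterval of the range of length $\min\{W/N,\ \varepsilon\max(f_{\max}/n,f_{\min})\}$. Such an interval contains at least $\max\{1,\varepsilon W/(2n)\}$ frequencies $j/N'$.

*Proof of (18).* Take an interval containing a minimizer of $z(f)$. Each frequency shares a harmonic with at most $n^2$ frequencies, itself included. We can therefore select $M\ge\varepsilon W/(2n^3)$ of them with disjoint sets of harmonics.

Their log-likelihood ratios $\zeta_1,\dots,\zeta_M$ are independent in pure noise. Under the $i$th signal, $\zeta_i$ is normal with some mean $z_i\le\bar z$ and variance $2z_i$. Let $P$ be the average over $i$ of the probability, under the $i$th signal, that $\zeta_i>y$. Then $P\le\Phi((\bar z-y)/\sqrt{2\bar z})$.

In pure noise, the variable $\mathcal L=M^{-1}\sum e^{\zeta_i}\mathbf 1\{\zeta_i\le y\}$ has mean $1-P$ and variance at most $e^y/M$. Thus

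$$p\le P+\mathbb E[\mathcal L\,\mathbf 1\{\text{alarm}\}]\le P+(1-P)\alpha_0+\sqrt{\alpha_0e^y/M}.$$

*Proof of (19).* Take $f=j/N'$ in an interval containing a minimizer of $C(f)$. Replace the coefficients $Kg_k$, $1\le k\le n$, by independent circular normal variables of variance $K^2|g_k|^2$. The data seen by the original test now have a law in $\mathcal N$.

The log-likelihood ratio of the signal against this noise is $c$. By (13), under the signal it has mean at most $\bar C$ and variance $\sum\beta_k(2-\beta_k)\le2\bar C$. So, with probability at least $p/2$, there is an alarm and $c\le\bar C+2\sqrt{\bar C/p}$. Changing measure gives (19). ∎

**Proof of Theorem 1(b).** Take $z=\ln W+u\sqrt{2\ln W}$, $n=\lceil\ln^3N\rceil$ and $\varepsilon=1/\ln N$. By (6), truncation changes the detection probability by $o(1)$. We have $\bar z=z+O(1)$ and $\ln M\ge\ln W-O(\ln\ln N)$. Apply (18) with $y=\ln M-\ln\ln N$. ∎

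**Proof of Theorem 1(c).** Fix $f$. Let $\lambda$ be uniform, and let $K^2$ be an independent exponential variable, scaled so that $z$ has mean $\sqrt N$. The law of the data then belongs to $\mathcal N$, so the alarm probability is at most $\alpha$. But $z$ lies in the permitted range with probability tending to one. ∎

**Proof of the lower bound in Theorem 2.** By (2) and (3), the likelihood ratio of $h$ against $h^{(n)}$ has second moment at most $e^B$. By the Cauchy–Schwarz inequality, the test detects $h^{(n)}$ with probability at least $p'=p^2e^{-B}$.

Now (19) gives $\mathrm{FAP}\ge e^{-(1+O(\varepsilon))C}$. In (18), take $y=\bar z+2\sqrt{\bar z/p'}$, so that the middle term is at most $p'/2$. Then

$$\mathrm{FAP}\ge\alpha_0\ge\min\{p'/4,\ (p'/4)^2Me^{-y}\}.$$

Since $\ln n=o(z)$, we have $Me^{-y}\ge We^{-(1+O(\varepsilon))z}$. Average the two bounds and rename $\varepsilon$. ∎

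## 7 Practical examples

In this section the actual noise is white. To exponential order, the second term of (5) is harmless exactly when

$$z-C=\sum_k\bigl[\rho_k-\ln(1+\rho_k)\bigr]\le\ln W. \tag{20}$$

Beyond this point the attainable significance is governed by $C$ rather than by $z$.

### 7.1 Signals with a fixed shape

Euler's products for the hyperbolic functions give $e^C=\prod(1+\rho_k)$ in closed form.

| Shape | $\rho_k$ | $e^{C}$ |
|---|---|---|
| Linear ramp | $6z/(\pi k)^2$ | $\sinh(\sqrt{6z})/\sqrt{6z}$ |
| Square wave | $8z/(\pi k)^2$, $k$ odd | $\cosh\sqrt{2z}$ |
| Triangular wave | $96z/(\pi k)^4$, $k$ odd | $\frac12(\cosh y+\cos y)$, $y=(24z)^{1/4}$ |

The triangular wave is the example worked out by Baluev (2013), for which (1) differs from the sinusoidal formula only by the factor $12/\pi^2$. Once the spectrum is distrusted, the two shapes behave quite differently. The sinusoid cannot be detected. The triangular wave keeps its detection threshold $z\approx\ln W$, and above it $-\ln\mathrm{FAP}_{\rm opt}$ grows as $(24z)^{1/4}$, in the range covered by Theorem 2.

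### 7.2 Transits and the von Mises function

A box-shaped transit with duty cycle $d\le1/2$ has

$$\rho_k=\frac{2z\sin^2(\pi kd)}{\pi^2k^2d(1-d)}.$$

Parseval's identity, applied to the autocorrelation of the box, gives

$$z-C\le\tfrac12\sum\rho_k^2=\frac{z^2d\,(2-3d)}{3(1-d)^2}\le\tfrac34z^2d .$$

Condition (20) therefore holds whenever $z^2d\le\frac43\ln W$.

For the von Mises shape $\exp(\nu\cos x)-I_0(\nu)$, the coefficients are the modified Bessel functions $g_k=I_k(\nu)$, and

$$\rho_k=\frac{2zI_k^2(\nu)}{I_0(2\nu)-I_0^2(\nu)}.$$

Theorem 1(a) applies to every fixed $\nu>0$. By Theorem 1(c), it fails in the sinusoidal limit $\nu=0$.

For narrow peaks, let $\nu\to\infty$ with $y=2z/\sqrt{\pi\nu}$ fixed. The local limit theorem for the probabilities $e^{-\nu}I_k(\nu)$ gives $\sum_k|\rho_k-ye^{-k^2/\nu}|=o(z)$. Hence

$$\frac Cz\to\frac{2}{y\sqrt\pi}\int_0^\infty\ln\bigl(1+ye^{-x^2}\bigr)dx=-\frac{\mathrm{Li}_{3/2}(-y)}{y}.$$

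This ratio tends to one as $y\to0$ and to zero as $y\to\infty$. The change occurs when the peak width $\nu^{-1/2}$ is of order $1/z$.

### 7.3 Uneven sampling

Some restriction on the sampling is necessary.

**Proposition 2.** *Let the observation times $t_1,\dots,t_N$ be linearly independent over the rationals, and let $h$ be a vector with all $h_i^2\le1/2$. Suppose that a test has alarm probability at most $\alpha$ for every centred stationary Gaussian process on the real line. Then its probability of detecting $\xi h$ in unit white noise, averaged over a standard normal amplitude $\xi$, is at most $\alpha+\frac12(\sum h_i^4)^{1/2}$.*

*Proof.* By Kronecker's theorem, each matrix $\sigma\sigma^{\rm T}$ with $\sigma\in\{\pm1\}^N$ is a limit of stationary covariance matrices $\cos\omega(t_i-t_j)$. Average over independent signs with $\mathbb E\sigma_i=h_i$. This shows that the positive definite matrix $hh^{\rm T}+\operatorname{diag}(1-h_i^2)$ is also a limit of stationary covariances. The alarm probability under it is therefore at most $\alpha$.

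This is the covariance of $\xi h$ plus independent errors of variances $1-h_i^2$. The relative entropy of those errors with respect to unit white noise is at most $\frac12\sum h_i^4$. Pinsker's inequality finishes the proof. ∎

For a bounded shape, $\sum h_i^4=O(z^2/N)$, so signals near the usual threshold cannot be detected at such times. The noise in this proof may use extremely high frequencies. A positive theory for uneven sampling would have to exclude them or restrict the noise in another way.

## 8 Conclusions

In evenly sampled data, a non-sinusoidal periodicity can be given a rigorous FAP that is valid for all centred stationary Gaussian noises. Under the conditions of Theorem 1, this guarantee causes no asymptotic loss of power at a fixed level. Under the conditions of Theorem 2, its cost at small levels is a single additional term, $\prod(1+\rho_k)^{-1}$ to exponential order, which does not grow with the width of the search.

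The constants in our finite-sample bounds were chosen to keep the proofs short, and we have not tested the procedures numerically. Theorem 2 does not cover shapes with a bounded number of harmonics, although Theorem 1 does. Data with gaps, signals observed over only a few cycles, and non-Gaussian noise remain to be treated.

## References

- Akbar S., Shah Z., Malik Z., 2026, arXiv:2612.05053
- *A phase-coherence statistic with a distribution-free null for pulsar timing arrays and its application to the NANOGrav 15-year data*, 2026, arXiv:2612.20464
- Baluev R. V., 2008, MNRAS, 385, 1279
- Baluev R. V., 2013, MNRAS, 431, 1167 (arXiv:1302.1068)
- Burnashev M. V., Begmatov I. A., 1990, Theory Probab. Appl., 35, 556
- Delisle J.-B., Hara N., Ségransan D., 2020, A&A, 635, A83
- Finner H., 1992, Ann. Probab., 20, 1893
- Grünwald P., Lardy T., Hao Y., Bar-Lev S. K., de Jong M., 2024, arXiv:2404.19465
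- Hinich M. J., 1982, J. Time Ser. Anal., 3, 169
- Ingster Yu. I., Suslina I. A., 2003, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York
- Lomb N. R., 1976, Ap&SS, 39, 447
- Pont F., Zucker S., Queloz D., 2006, MNRAS, 373, 231
- Prékopa A., 1973, Acta Sci. Math. (Szeged), 34, 335
- Robnik J., Bayer A. E., Charisi M., Haiman Z., Lin A., Seljak U., 2024, arXiv:2407.17565
- Scargle J. D., 1982, ApJ, 263, 835
- Sulis S., Mary D., Bigot L., 2017, arXiv:1702.02049
- Theiler J., Eubank S., Longtin A., Galdrikian B., Farmer J. D., 1992, Physica D, 58, 77
- Thomson D. J., 1982, Proc. IEEE, 70, 1055
- Vaughan S., 2005, A&A, 431, 391
- Vaughan S. et al., 2016, MNRAS, 461, 3145
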